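# Premature Convergence and Hitting Time Lower Bounds for Second-Order Stable, Global-Best SPSO2011 in Narrow Valleys

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bonyadi and Michalewicz showed that standard particle swarm optimization 2011 (SPSO2011) can stop at a nonoptimal point from a degenerate state, and proposed a minimum sampling radius $\delta$ as a repair. We prove much stronger limits on the algorithm. We assume the global best topology, at least two dimensions, and coefficients in the second-order stability region, which contains the standard values. Stagnation is not assumed. First, for any countable set of such coefficient pairs, we construct one convex function on a box on which the unmodified algorithm, with exact comparisons, converges to a nonoptimal point with probability one. This holds for every swarm size and every initial distribution with a density. Second, consider a quadratic with condition number $\kappa$ and a compact swarm of fixed size, started in its valley at distance of order $R$ from the optimum. For $0\le\delta\le R/\kappa$, the median hitting time of the level $R^2$ is $\Omega(\kappa)$. With $\delta=R/\kappa$ and exact comparisons, this order is attained. Both results follow from an inequality that bounds the distance traveled by the swarm in terms of the decrease of the objective.**

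***Index Terms*—Condition number, first hitting time, local convergence, particle swarm optimization (PSO), stability analysis.**

## I. Introduction

Particle swarm optimization (PSO) [1] minimizes a function by moving a population of points toward the best positions they have seen. In the standard version SPSO2011 [2], each particle samples from a ball, rather than coordinate by coordinate as in the earlier PSO with inertia weight (IPSO). Bonyadi and Michalewicz [3], extending [4], estimated the stability region of SPSO2011 and showed that the algorithm is not locally convergent. They proposed a minimum sampling radius as a remedy, and they proved invariance under rotation, uniform scaling, and translation.

Three questions arise from [3]. Its example of nonconvergence is a motionless particle sitting on the global best, so it does not say whether a large, randomly initialized swarm can fail. The first hitting time of the modified algorithm is left as an open problem. Finally, the invariance theorem does not cover stretching the space along one axis.

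We answer these questions by studying narrow valleys. The results below assume the global best topology, dimension $d\ge2$, and second-order stable coefficients. Items 2) and 3) assume exact comparisons of function values, as does the upper bound in 4).

1) For a fixed swarm size, the expected path length is bounded by the initial spread, the decrease of a suitably rescaled objective, and a term proportional to a small radius per iteration (Theorem 1).
2) For any countable set of coefficient pairs, there is a convex function with a unique minimizer on which unmodified SPSO2011 fails with probability one. The same function works for all swarm sizes and all initial densities (Theorem 2).
3) For a fixed swarm size and initial density, the failure probability of the unmodified algorithm on an explicit norm tends to one as one axis is stretched (Corollary 2).
4) On quadratics, a compact swarm of fixed size started in the valley needs a time linear in the condition number if the minimum radius is zero or small. For a suitable radius the bound is tight (Theorem 3).

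To our knowledge, these are the first proofs of almost sure failure from random starts, and of a hitting time bound in the condition number, for SPSO2011.

Section II defines the algorithm. Section III treats stability and proves the path length inequality. Section IV applies it to local convergence and Section V to stretching. Section VI concludes.

## II. Particle Swarm Optimization

We minimize a Borel function $F$ over a Borel set $S\subseteq\mathbb R^d$, $d\ge2$. Each of the $n\ge1$ particles has a position $x_t^i\in\mathbb R^d$, a velocity $V_t^i$, and a personal best $p_t^i\in S$. The global best $g_t$ is a best one among the $p_t^i$. Put

$$m_t^i=\frac{p_t^i+g_t}{2},\qquad y_t^i=x_t^i-m_t^i,\qquad c_t^i=\begin{cases}\phi/2&p_t^i=g_t\\ 2\phi/3&\text{otherwise.}\end{cases}$$

With equal acceleration coefficients $\phi$ and inertia weight $\omega$, rules (6)–(8) of [3] read

$$V_{t+1}^i=\omega V_t^i-c_t^iy_t^i+s_t^i\xi_t^i,\qquad x_{t+1}^i=x_t^i+V_{t+1}^i,\qquad s_t^i=\max\{\delta,\,c_t^i\|y_t^i\|\}.\tag{1}$$

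The case $\delta=0$ is SPSO2011, and $\delta>0$ is the modification of [3]. The $\xi_t^i$ are independent. Each is a uniform unit vector times an independent uniform number in $[0,1]$. Thus $\xi$ is centered, has a positive density on the unit ball, and satisfies $E\|\xi\|^2=1/3$.

The point $x_{t+1}^i$ is *accepted*, and becomes $p_{t+1}^i$, if it lies in $S$ and $F(x_{t+1}^i)<F(p_t^i)-\epsilon_0$. Otherwise $p_{t+1}^i=p_t^i$. We write $a_t^i=1$ for acceptance and $a_t^i=0$ otherwise. Here $\epsilon_0\ge0$, and $\epsilon_0=0$ means *exact comparisons*. After all particles have moved, $g_t$ is replaced by the best accepted point if that point is strictly better, with ties broken by index.

The history up to time $t$ is $\mathcal F_t$. We measure the activity of a particle and the spread of the swarm by

$$\rho_t^i=\|y_t^i\|+\|V_t^i\|,\qquad D_t=\sum_i\left(\|x_t^i-g_t\|+\|p_t^i-g_t\|+\|V_t^i\|\right).$$

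The *path length* up to time $T$ is

$$\Lambda_T=\sum_{t<T}\Big(\|g_{t+1}-g_t\|+\sum_i\|p_{t+1}^i-p_t^i\|+\sum_i\rho_t^i\Big).$$

Points are written $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$ in an arbitrary orthonormal frame. Lines parallel to the $z$-axis are called *vertical*. The letters $C,C_1,\dots$ denote constants that depend only on $d,n,\omega,\phi$, and $C$ may change from line to line.

## III. Stability Analysis

### A. Stability Analysis for IPSO

Poli [5] found the second-order stability region of IPSO under stagnation, that is, with frozen best positions. Cleghorn and Engelbrecht [6] weakened stagnation to convergence of the means and variances of these positions. Herrmann *et al.* [7] studied the different boundary on which the Lyapunov exponent vanishes.

Closest to our approach is the work of Lehre and Witt [8]. For two IPSO particles in one dimension, with restricted coefficients and starting states, they bounded the expected sum of all velocities. Markov's inequality then shows that the optimum can be missed. We use the same final step, but we must control any number of particles in any dimension.

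### B. Stability of SPSO2011 Under Stagnation

*Definition 1:* The pair $(\omega,\phi)$ is *stable* if

$$|\omega|<1,\qquad 0<\phi<\frac{9(1-\omega^2)}{2(2-\omega)}.\tag{2}$$

The standard values [2] are $\omega=1/(2\ln2)$ and $\phi=1/2+\ln2\approx1.19$. They are stable, since the bound in (2) is about $1.69$. The next lemma is a second-moment calculation in the manner of [5].

*Lemma 1:* Let $|\omega|<1$ and $c>0$. Put $s=\max\{\delta,c\|y\|\}$, $V'=\omega V-cy+s\xi$, and $y'=y+V'$. If $c<3(1-\omega^2)/(2-\omega)$, there are a norm $N_c$ and a number $\theta<1$, independent of $\delta$, such that

$$E\,N_c(y',V')\le\theta N_c(y,V)+\delta.\tag{3}$$

Otherwise, for $\delta=0$ and some starting state, the iterates $y$ do not tend to zero in mean square.

*Proof:* Let $w=y-V$ and $k=1-c/(1+\omega)$. Then $y'=k(1+\omega)y-\omega w+s\xi$ and $w'=y$. For

$$Q(y,w)=\|y\|^2-2k\omega\langle y,w\rangle+\omega^2\|w\|^2,$$

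expansion gives

$$E\,Q(y',w')=Q(y,w)-(1-\omega^2)(1-k^2)\|y\|^2+s^2/3.$$

Put

$$\Delta=(1-\omega^2)(1-k^2)-\frac{c^2}{3}=\frac{2c\,[\,3(1-\omega^2)-c(2-\omega)\,]}{3(1+\omega)}.$$

If $\Delta>0$, then $|k|<1$, so $N_c^2=Q+\frac\Delta2\|w\|^2$ is positive definite. Since $s^2\le c^2\|y\|^2+\delta^2$,

$$E\,N_c(y',V')^2\le N_c(y,V)^2-\tfrac\Delta2(\|y\|^2+\|w\|^2)+\delta^2\le\theta^2N_c(y,V)^2+\delta^2$$

for some $\theta<1$. Jensen's inequality gives (3). If $\Delta\le0$ and $\delta=0$, then $EQ$ never decreases, and it starts positive when $y\ne0=w$. ■

With $c=2\phi/3$, the lemma shows that (2) is the exact second-order region for $|\omega|<1$ and $\phi>0$. It is the same in all dimensions. The dimension-dependent boundaries estimated in [3] are therefore not the exact second-order boundaries. From now on $(\omega,\phi)$ is stable, and we claim nothing outside (2).

### C. Path Length of SPSO2011 Without Stagnation

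*Definition 2:* Let $r\ge0$. An *$r$-gauge* for $F$ is a nondecreasing real function $\Psi$ of $F$ with the following property. For all $b\in\mathbb R$ and $h\ge0$, the set $\{x\in S:b\le\Psi(x)\le b+h\}$ meets every vertical line in a set of length at most $2(h+r)$.

For example, it suffices that on each vertical line $\Psi$ is a function of $|z|$ that grows at rate at least one for $|z|\ge r$.

*Notation 1:* $\chi(\gamma)$ is the supremum of $P(\xi\in A)$ over Borel sets $A$ that meet every vertical line in length at most $2\gamma$.

The part of such a set in the unit ball has volume at most $2^d\gamma$. Since $\xi$ has a density, $\chi(\gamma)\to0$ as $\gamma\to0$. Balls of radius $\gamma$ are among these sets.

*Notation 2:* For a fixed initial state, horizon $T$, and $r$-gauge $\Psi$, let

$$\mathcal M=E\sum_{t<T}\Big(\|g_{t+1}-g_t\|+\sum_i\|p_{t+1}^i-p_t^i\|\Big),\qquad \mathcal R=E\sum_{t<T}\sum_i\rho_t^i,$$

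$$\mathcal I=E\sum_{t<T}\sum_ia_t^i\left(\|y_t^i\|+\|V_{t+1}^i\|\right),\qquad \mathcal G=E\sum_i\left(\Psi(p_0^i)-\Psi(p_T^i)\right).$$

The first three quantities are finite, because $T$ steps of (1) stay in a bounded set. We bound $\mathcal M$ and $\mathcal R$ by $\mathcal I$, and then bound $\mathcal I$ by $\mathcal G$ and a small multiple of $\mathcal R$.

The first lemma treats the best positions as an averaging process with errors. Bounds on the total motion of averaging processes with arbitrary schedules appear in [9]. We use a potential suited to the present rule.

*Lemma 2:* $\mathcal M\le C(D_0+\mathcal I)$.

*Proof:* It suffices to treat one coordinate. For real $g,p^1,\dots,p^n$, let $\nu(b)$ count the $i$ for which $b$ lies strictly between $g$ and $p^i$. Put

$$\Phi=\int_{\mathbb R}\left(1-2^{-\nu(b)}\right)db.$$

Then $0\le\Phi\le\sum_i|p^i-g|$. Moving one of the $n+1$ points by $h$ changes $\Phi$ by at most $|h|$.

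With $m=(p^i+g)/2$, consider two moves. Move A sends $p^i$ to $m$. Move B sends both $p^i$ and $g$ to $m$. We claim that each lowers $\Phi$ by at least $2^{-n}h$, where $h=|p^i-m|$.

By symmetry assume $g<p^i$, and let $k$ be the number of personal bests to the right of $m$ before the move.

- On $(m,p^i)$ we have $\nu\le k$, and either move lowers $\nu$ by one. The integrand falls by at least $2^{-k}$.
- On $(g,m)$, move A changes nothing. Under move B, we have $\nu\ge k$ before and $\nu\le n$ after. The integrand rises by at most $2^{-k}-2^{-n}$.

Both intervals have length $h$, and nothing changes outside them. This proves the claim.

An accepted point equals $m_t^i+e_t^i$, where $e_t^i=y_t^i+V_{t+1}^i$. One iteration can therefore be carried out as follows. Apply move A to every accepted particle that does not supply a new global best. Apply move B to the one that does, if any. Then shift the moved points by the corresponding $e_t^i$. Hence

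$$2^{-n}\sum_ia_t^i|p_t^i-m_t^i|\le\Phi_t-\Phi_{t+1}+2\sum_ia_t^i|e_t^i|.$$

The best positions move in total by at most $2\sum_ia_t^i(|p_t^i-m_t^i|+|e_t^i|)$ in this iteration. Summing over $t$ and over the coordinates proves the lemma. ■

*Lemma 3:* $\mathcal R\le C(D_0+\delta T+\mathcal I)$.

*Proof:* Both values of $c$ satisfy (3), with a common $\theta<1$. Multiply $N_{\phi/2}$ by a constant so that it dominates $N_{2\phi/3}$. This only changes $\delta$ to $C\delta$ in (3). Fix a particle, omit its index, and put $X_t=N_{c_t}(y_t,V_t)$.

If the particle is not accepted, $c_t$ cannot change from $2\phi/3$ to $\phi/2$. Indeed, a new global best is strictly better than every old personal best. So the norm in use can grow only at an acceptance. Since $y_{t+1}=y_t+V_{t+1}-(m_{t+1}-m_t)$,

$$X_{t+1}\le N_{c_t}(y_t+V_{t+1},V_{t+1})+Ca_t(\|y_t\|+\|V_{t+1}\|)+C\|m_{t+1}-m_t\|.$$

The first term on the right has conditional mean at most $\theta X_t+C\delta$. Take expectations and sum over times and particles. By equivalence of norms, $(1-\theta)\mathcal R\le C(D_0+\delta T+\mathcal I+\mathcal M)$. Now apply Lemma 2. ■

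The next lemma says that an accepted step is unlikely to gain much less than the recent sampling radii. Glasmachers [10] used a volume bound of this kind for elitist evolution strategies. Here inertia is an added difficulty, because a particle can take a long step while its current radius is zero.

*Lemma 4:* For every $\eta>0$ there is $C_\eta$, depending only on $\eta,d,n,\omega,\phi$, such that

$$\mathcal I\le\eta(\mathcal R+\delta T)+C_\eta(D_0+rT+\mathcal G).$$

*Proof:* Fix a particle and omit its index. By (1), $\|y_t\|\le2s_t/\phi$ and $\|V_{t+1}\|\le|\omega|\|V_t\|+2s_t$. Thus

$$\|y_t\|+\|V_{t+1}\|\le|\omega|^{t+1}\|V_0\|+C\sum_{k=0}^t|\omega|^{t-k}s_k.$$

Fix an integer $J\ge1$. Let $W_k=\{t:k\le t<\min(k+J,T)\}$, and let $A_k$ be the event that $a_t=1$ for some $t\in W_k$. Multiplying by $a_t$ and summing gives

$$\sum_{t<T}a_t(\|y_t\|+\|V_{t+1}\|)\le C\|V_0\|+C\sum_{k<T}s_k\left(\mathbf 1_{A_k}+|\omega|^J\right).\tag{4}$$

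Let $\Gamma_t=\Psi(p_t)-\Psi(p_{t+1})\ge0$ and fix $\beta\in(0,1)$. Let $B_t$ be the event that one of two cases occurs.

1) *Case 1:* $a_t=0$ and $s_{t+1}<\beta s_t$.
2) *Case 2:* $a_t=1$ and $\Gamma_t+r<\beta s_t$.

Both cases are impossible if $s_t=0$. Otherwise, condition on $\mathcal F_t$ and on the moves of the other particles. Then $x_{t+1}$ is a fixed point plus $s_t\xi_t$.

In Case 1, $g_{t+1}$ is either $g_t$ or the new position of another particle. So $m_{t+1}$ is one of $n$ fixed points, and $x_{t+1}$ is within $2\beta s_t/\phi$ of it. This has probability at most $n\chi(2\beta/\phi)$.

In Case 2, $x_{t+1}\in S$ and $\Psi(x_{t+1})$ lies in a fixed interval of length $\beta s_t-r$. By Definition 2, this has probability at most $\chi(\beta)$. Therefore

$$P(B_t\mid\mathcal F_t)\le q(\beta):=n\chi(2\beta/\phi)+\chi(\beta).$$

Suppose that $A_k$ occurs and that no $B_t$ with $t\in W_k$ occurs. At the first $t\in W_k$ with $a_t=1$, we have $s_t\ge\beta^{t-k}s_k$, so $\Gamma_t+r\ge\beta s_t\ge\beta^Js_k$. Hence, in all cases,

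$$s_k\mathbf 1_{A_k}\le s_k\sum_{t\in W_k}\mathbf 1_{B_t}+\beta^{-J}\Big(r+\sum_{t\in W_k}\Gamma_t\Big).$$

Insert this in (4), take expectations, and sum over the particles. Using $s_k\le\delta+\phi\rho_k$, we obtain

$$\mathcal I\le CD_0+C\left(|\omega|^J+Jq(\beta)\right)(\mathcal R+\delta T)+C\beta^{-J}(rT+J\mathcal G).$$

Choose first $J$ large and then $\beta$ small. ■

*Theorem 1:* Let $(\omega,\phi)$ be stable. There is $C=C(d,n,\omega,\phi)$ such that, for every objective with an $r$-gauge $\Psi$, all $\delta,\epsilon_0\ge0$, every initial state, and every $T$,

$$E\Lambda_T\le C\Big(D_0+(\delta+r)T+E\sum_i\left(\Psi(p_0^i)-\Psi(p_T^i)\right)\Big).$$

*Proof:* Let $C_1$ be the constant of Lemma 3, and apply Lemma 4 with $\eta=1/(2C_1)$. This gives $\mathcal I\le\mathcal I/2+C(D_0+(\delta+r)T+\mathcal G)$. Since $\mathcal I$ is finite, the term $\mathcal I/2$ can be absorbed. Lemmas 2 and 3 then bound $E\Lambda_T=\mathcal M+\mathcal R$. ■

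*Corollary 1:* Let $(\omega,\phi)$ be stable and $\delta,\epsilon_0\ge0$.

(a) Suppose that $F\ge0$ is, on each vertical line, a function of $|z|$ that grows at rate at least $K>0$. Then

$$E\Lambda_T\le C\Big(D_0+\delta T+\frac1K\sum_iF(p_0^i)\Big).\tag{5}$$

If $\delta=0$, then almost surely $g_t$ and $p_t^i$ have limits $g_\infty$ and $p_\infty^i$, $V_t^i\to0$, and $x_t^i\to(p_\infty^i+g_\infty)/2$.

(b) Suppose that $F=f(u)+\kappa z^2$ with $f\ge0$ and $\kappa>0$. Let $f^*>0$ bound $f$ on $S_0=\{x\in S:F(x)\le\max_iF(p_0^i)\}$. Then, for $T\ge1$,

$$E\Lambda_T\le C\Big(D_0+\sum_i|z(p_0^i)|+\delta T+\sqrt{f^*T/\kappa}\Big).\tag{6}$$

*Proof:* In (a), $F/K$ is a $0$-gauge. If $\delta=0$, the bound does not depend on $T$, so $\Lambda_\infty<\infty$ almost surely. This gives the limits.

In (b), replacing $S$ by $S_0$ does not change the run. Take

$$\Psi=\frac{\min\{F,2f^*\}}{2\kappa r}+\sqrt{2F/\kappa},\qquad r=\sqrt{f^*/(\kappa T)}.$$

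Consider a vertical line that meets $S_0$. Where $F<2f^*$, the first term has derivative $|z|/r$ in $|z|$. Where $F\ge2f^*$, we have $\kappa z^2\ge F/2$, so the second term has derivative $\sqrt{2\kappa z^2/F}\ge1$. Hence $\Psi$ is an $r$-gauge. Moreover,

$$0\le\Psi\le f^*/(\kappa r)+\sqrt{2f^*/\kappa}+\sqrt2\,|z|$$

on $S_0$. Theorem 1 now gives (6). ■

Both arguments work line by line, so $z$ may be replaced by $z-h(u)$ for any Borel function $h$. In particular, (b) covers curved valleys such as that of the two-dimensional Rosenbrock function.

## IV. Local Convergence

An algorithm is locally convergent if its best solution converges in probability to a local minimizer [3].

### A. Local Convergence for IPSO and Related Methods

Schmitt and Wanka [11] proved that IPSO with suitable coefficients finds local optima in one dimension, and modified the algorithm for higher dimensions. Raß *et al.* [12] derived almost sure failure of small IPSO swarms from modeling assumptions that they supported by experiments. The failure proved in [8] has positive probability and concerns one or two particles. For the (1+1) evolution strategy, Glasmachers [10] proved premature convergence with positive probability and discussed ridge functions among his examples.

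### B. Local Convergence for SPSO2011

Corollary 1(a) already gives an explicit example. The convex function $e^{-u_1}+|z|$ has no local minimizer in $\mathbb R^d$. Yet for every stable pair, swarm size, and initial state, the global best of unmodified SPSO2011 converges almost surely.

Failure with probability one is harder to force on a box with an interior minimizer, because the swarm might approach the minimizer by chance. In this section $S=[-1,1]^d$ and $\delta=\epsilon_0=0$. (For $\epsilon_0>0$, only finitely many improvements are possible, so the question of exact convergence is of little interest.)

*Definition 3:* In a *random start*, $p_0^i=x_0^i\in S$, and the initial positions and velocities have a joint density.

For a convex function $f\ge0$ on $\mathbb R^{d-1}$, define

$$F_f(u,z)=|z|+\max\{|z|,f(u)\}.\tag{7}$$

This function is convex and satisfies Corollary 1(a) with $K=1$. It does not depend on $u$ wherever $f(u)\le|z|$. We call $f$ *flat* if it vanishes on a neighborhood of $u=0$.

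The next proof conditions on the outcomes of the comparisons, as is done in lower bounds for comparison-based algorithms [13].

*Lemma 5:* Let $f$ be flat. Almost surely, a run on $F=F_f$ from a random start has the following properties.

1) No $x_t^i$ lies on the plane $z=0$ or on the boundary of $S$.
2) If $F(g_\infty)=0$, then $p_\infty^i=g_\infty$ for all $i$, and $D_t\to0$.
3) $g_\infty\ne0$.

*Proof:* Condition on all $\xi_t^i$, the initial velocities, and the differences $x_0^i-x_0^1$. The point $x_0^1$ still has a density.

A *record* specifies the particle that supplies $g_0$ and, for finitely many iterations, which particles are accepted and which supplies the global best. There are countably many records. If the decisions are dictated by a record, translating $x_0^1$ translates the whole trajectory. So, for each record, the values of $x_0^1$ that violate 1) form a null set. This proves 1).

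For 2), suppose that $F(g_\infty)=0$ and $p_\infty^i\ne g_\infty$. Then $x_t^i$ tends to the midpoint $m$ of these two points, and $m\ne p_\infty^i$. Hence particle $i$ is accepted only finitely often, and $p_\infty^i$ is one of its past positions. By 1), $p_\infty^i$ is interior to $S$ and $F(p_\infty^i)>0$. By convexity, $m$ is interior to $S$ and $F(m)\le F(p_\infty^i)/2$. So $x_t^i$ is accepted for all large $t$, a contradiction. The limits in Corollary 1(a) now give $D_t\to0$.

For 3), suppose that $g_\infty=0$. By 2), all positions and personal bests eventually stay in a neighborhood of the origin on which $F=2|z|$. The run therefore equals an auxiliary run that follows some record and afterward uses the objective $2|z|$ on $\mathbb R^d$.

For a fixed record, translating $x_0^1$ in the $u$-directions translates the entire auxiliary run. Thus, for each value of $z(x_0^1)$, at most one value of $u(x_0^1)$ leads to the origin. These starting points form a null set, and so does their union over all records. ■

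The next lemma shows that the failure survives when the flat part is given a small slope. The path length bound is what prevents the swarm from following that slope later.

*Lemma 6:* Fix a stable pair, a swarm size, a random start, a flat $f$, and $\alpha>0$. There are $\sigma,\eta>0$ with the following property. If $f'$ is convex and $f\le f'\le\max\{f,\eta\}$ on $S$, then the run on $F_{f'}$ satisfies

$$P(\|g'_\infty\|\le\sigma)\le\alpha.$$

*Proof:* Run the algorithm on $F=F_f$ and on $F'=F_{f'}$ with the same start and the same $\xi_t^i$. Primes mark the second run.

If $F'\ne F$ at a point of $S$, then $\max\{|z|,f(u)\}<f'(u)\le\eta$ there, and so $F<2\eta$. Every point of $S$ sampled by the first run up to time $t$ has value at least $F(g_t)$. By induction, the runs coincide as long as $F(g_t)>2\eta$.

Let $C$ be the constant in (5), and put $Z_t=D_t+\sum_iF(p_t^i)$. We make three choices, each referring only to the first run.

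1) By Lemma 5(3), choose $\sigma$ so that the event $\|g_\infty\|\le3\sigma$ has probability at most $\alpha/4$. Put $\zeta=\alpha\sigma/(4C)$.
2) By Lemma 5(2), choose $T$ so that the following event has probability at most $\alpha/4$: $F(g_\infty)=0$, and either $Z_T>\zeta$ or $\|g_T-g_\infty\|>\sigma$.
3) By Lemma 5(1), $F(g_T)>0$ almost surely. Choose $\eta$ so that the following event has probability at most $\alpha/4$: $F(g_T)\le2\eta$ or $0<F(g_\infty)\le2\eta$.

Outside these three events there are two possibilities. If $F(g_\infty)>2\eta$, the runs coincide forever and $\|g'_\infty\|>3\sigma$. If $F(g_\infty)=0$, the runs coincide up to time $T$, and

$$\|g'_T\|>2\sigma,\qquad D'_T+\sum_iF'(p_T'^{\,i})\le\zeta.\tag{8}$$

The event (8) belongs to $\mathcal F_T$. On it, apply (5) to the second run restarted at time $T$. By Markov's inequality, the conditional probability that $g'$ travels farther than $\sigma$ is at most $C\zeta/\sigma=\alpha/4$. If it travels no farther, then $\|g'_\infty\|>\sigma$. ■

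*Theorem 2:* Let $d\ge2$, and let $\mathcal C$ be a countable set of stable pairs. There is a convex Lipschitz function $F$, whose only local minimizer on $S=[-1,1]^d$ is the origin, with the following property. For every pair in $\mathcal C$, every swarm size, and every random start, SPSO2011 with $\delta=\epsilon_0=0$ satisfies

$$P\left(g_t\text{ converges to a point other than the origin}\right)=1.$$

*Proof:* List the triples $(\omega,\phi,n)$ with $(\omega,\phi)\in\mathcal C$ and $n\ge1$ so that each occurs infinitely often. Use the reference start with independent uniform positions and standard normal velocities.

Put $f_0=0$ and $\eta_0=1$. Given the flat function $f_{k-1}$, apply Lemma 6 to it, with the $k$th triple and $\alpha=1/k$. Let $\eta_k\le\eta_{k-1}$ be an admissible value of $\eta$. Define the flat function

$$f_k(u)=\max\left\{f_{k-1}(u),\ \frac{\eta_k}{d}\Big(\|u\|-\frac1k\Big)\right\}.$$

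The function $f=\sup_kf_k$ is convex and Lipschitz, and it vanishes only at $u=0$. Hence $F=F_f$ is convex and Lipschitz, and the origin is its only local minimizer.

Since $\|u\|\le d$ on $S$ and the $\eta_k$ do not increase, we have $f_{k-1}\le f\le\max\{f_{k-1},\eta_k\}$ on $S$ for every $k$. By Lemma 6, $P(g_\infty=0)\le1/k$ for the $k$th triple. Each triple occurs infinitely often, so this probability is zero.

Every random start is absolutely continuous with respect to the reference start, so the probability is zero for it as well. The limit $g_\infty$ exists by Corollary 1(a). ■

For example, $\mathcal C$ may consist of the standard pair and all stable pairs with rational entries. The negative result of [3] thus extends from degenerate states to almost every initial state, on a convex function, however large the swarm.

## V. Sensitivity to Transformations

### A. Transformation Sensitivity for IPSO and Evolution Strategies

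Hansen *et al.* [14] found experimentally that IPSO performs very well on separable ill-conditioned functions. After a rotation, its cost grew roughly in proportion to the condition number. Jägersküpper [15] proved a linear dependence on the condition number for the (1+1) evolution strategy on a class of quadratics. That algorithm has one parent and no inertia, so his analysis does not exclude a speedup from momentum or from a memory spread along the valley.

### B. Transformation Sensitivity for SPSO2011

By [3, Theorem 2], the orientation of a valley does not matter to SPSO2011. We show that its width does. Consider the norm $\mathcal N(u,z)=|z|+\max\{|z|,\|u\|\}$, whose unit ball in the plane is a hexagon.

*Corollary 2:* Let $S=[-1,1]^d$ and $\delta=\epsilon_0=0$. Fix a stable pair, a swarm size, and a random start. For every $\alpha>0$ there is $\sigma>0$ such that, for all large $K$, the run on $\mathcal N(u,Kz)$ satisfies $P(\|g_\infty\|\le\sigma)\le\alpha$.

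*Proof:* We have $\mathcal N(u,Kz)=KF_{f'}(u,z)$ with $f'(u)=\|u\|/K$. The factor $K$ does not affect comparisons. Apply Lemma 6 with $f=0$. ■

We now turn to quadratics and to the hitting time question of [3]. Let $F(x)=x^{\mathsf T}Hx$, where $H$ is symmetric with smallest eigenvalue $1$ and largest eigenvalue $\kappa$. Fix $R>0$, assume $S\supseteq\{F\le9R^2\}$, and put

$$\tau=\min\{t:F(g_t)\le R^2\}.$$

We say that the swarm *starts in the valley* if $\|g_0\|\ge2R$ and $F(p_0^i)\le9R^2$ for all $i$. This holds, for example, if it starts close to a point at distance $5R/2$ along the flattest axis.

*Theorem 3:* Let $(\omega,\phi)$ be stable, and let the swarm start in the valley.

(a) For all $\delta,\epsilon_0\ge0$ and $T\ge1$,

$$P(\tau\le T)\le C\left(\frac{D_0}{R}+\frac{\delta T}{R}+\sqrt{\frac T\kappa}\right).$$

(b) Let $\delta=R/\kappa$, $\epsilon_0=0$, and $D_0\le R$. For every $\alpha>0$ there is $M=M(\alpha,d,n,\omega,\phi)$ such that $P(\tau>M\kappa)\le\alpha$.

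*Proof:* Take the $z$-axis along an eigenvector for $\kappa$. Then (6) applies with $f^*=9R^2$ and $|z(p_0^i)|\le3R/\sqrt\kappa$. If $\tau\le T$, then $\|g_\tau\|\le R$, so $\Lambda_T\ge R$. Markov's inequality gives (a).

For (b), let $T\ge\kappa$ be an integer and put $\rho_t=\sum_i\rho_t^i$. Since $R=\delta\kappa$, (6) gives

$$E\sum_{t<T}\rho_t\le C_2\,\delta T.\tag{9}$$

Put $A=2C_2/\alpha$. Call a time $t$ *good* if $t<\tau$ and $\rho_t\le A\delta$.

We claim that there are $J$ and $q>0$, depending only on $A,d,\omega,\phi$, such that from a good time the global best changes within $J$ iterations with probability at least $q$.

Follow a particle with $p=g$, and keep $g$ frozen. Its dynamics in units of $\delta$ depend only on $\omega$ and $c=\phi/2$. With $\xi=0$ they contract $N_c$, by Jensen's inequality and (3) for $\delta=0$. By uniform continuity on bounded sets, there are $J$ and $\zeta>0$ such that $J-1$ steps with $\|\xi\|\le\zeta$ lead to a state with

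$$\|(1-c)y+\omega V\|\le\delta/4,\qquad c\|y\|\le\delta.$$

The next radius is then $\delta$. Let $e=-Hg/\|Hg\|$. If the next $\xi$ satisfies $\|\xi-e/2\|<1/4$, the new position is $g+w$ with $\|w-\delta e/2\|<\delta/2$. Equivalently, $\|w\|^2<\delta\langle w,e\rangle$. Since $\|Hg\|^2\ge F(g)>R^2$,

$$F(g+w)-F(g)\le-2\|Hg\|\langle w,e\rangle+\kappa\|w\|^2<(-2R+\kappa\delta)\langle w,e\rangle<0.$$

So the true global best changes at this step, unless it has changed earlier. The prescribed values of $\xi$ have a fixed positive probability $q$, which proves the claim.

Next we exclude very small improvements. A set $\{b\le F\le b+\beta^2\kappa\delta^2\}$ meets each vertical line in length at most $2\beta\delta$, and all sampling radii are at least $\delta$. So in any iteration, $F(g)$ decreases by a positive amount at most $\beta^2\kappa\delta^2$ with conditional probability at most $n\chi(\beta)$. Choose $\beta$ with $Jn\chi(\beta)\le q/2$. At every good time,

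$$E[F(g_t)-F(g_{t+J})\mid\mathcal F_t]\ge\frac{q\beta^2R^2}{2\kappa}.$$

The differences $F(g_t)-F(g_{t+J})$ sum to at most $9JR^2$. The expected number of good times is therefore at most $18J\kappa/(q\beta^2)$. By (9), the expected number of $t<T$ with $\rho_t>A\delta$ is at most $\alpha T/2$. Hence

$$T\,P(\tau\ge T)\le E\min\{\tau,T\}\le\frac{18J\kappa}{q\beta^2}+\frac{\alpha T}{2}.$$

Taking $T$ to be a large enough multiple of $\kappa$, rounded up, proves (b). ■

When $D_0/R$ is below a constant, part (a) makes the median of $\tau$ at least of order $\min\{\kappa,R/\delta\}$. For $\delta=R/\kappa$ and exact comparisons, it is exactly of order $\kappa$. No fixed stable inertia weight therefore gives SPSO2011 the $\sqrt\kappa$ scaling that tuned momentum gives gradient methods on quadratics.

The bound also has a consequence for uniform initialization. Take the ellipse $u^2+\kappa z^2$ on $[-1,1]^2$, $\delta\le1/\kappa$, and the reference start used in Theorem 2. With a positive probability independent of $\kappa$, all particles start near $(1/2,0)$ with small velocities. By (6) with $f^*=1$, there is then a constant $\gamma>0$, independent of $\kappa$, such that with probability at least $\gamma$ we have $\|g_t\|>1/4$ for all $t\le\gamma\kappa$.

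## VI. Conclusion

For global-best SPSO2011 with second-order stable coefficients, we bounded the path length of the swarm by the decrease of the objective. With exact comparisons, this yields a convex function on which the unmodified algorithm fails almost surely for every swarm size and initial density, for any given countable set of coefficient pairs. For a compact swarm of fixed size started in the valley of a quadratic, it yields a hitting time lower bound linear in the condition number when the minimum radius is at most $R/\kappa$. The modified algorithm attains this bound at radius $R/\kappa$.

The results have limits. The function in Theorem 2 is nonsmooth, and its slopes are chosen recursively rather than given by a formula. Our constants grow at least exponentially with the swarm size, so Theorem 3 and Corollary 2 are asymptotic statements rather than practical estimates. Lemma 2 uses the global best topology. It remains open to find the true dependence on the swarm size, to treat random topologies and coefficients outside (2), and to determine the best hitting time when the minimum radius is much larger than $R/\kappa$.
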